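# A Note on Denoising Diffusion Models Driven by $k$-wise Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model with $T$ steps in dimension $D$ uses $DT$ independent Gaussian numbers to produce one sample. We ask how far the output distribution can move if these numbers are only $k$-wise independent. Our only assumption on the model is that of Mbacke and Rivasplata (2024): the backward steps are Lipschitz. Let $V$ be the total noise variance per coordinate, weighted by the Lipschitz constants. For $D\ge2$ and $\log(DT)\lesssim k\lesssim DT$, we prove that the worst-case squared Wasserstein error is
$$DV\cdot\min\Big\{T,\ \sqrt{D/k},\ D/k\Big\}$$
up to logarithmic factors. In particular, independence of order $\tilde O(D/\delta^2)$ suffices for relative accuracy $\delta$, and this order is necessary once $T\ge\delta^{-2}$. Well below $k=D$, the variance of the output can be inflated by a power of the dimension.

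## 1 Introduction

A denoising diffusion probabilistic model (DDPM) generates data by alternating a learned map with the addition of Gaussian noise (Sohl-Dickstein et al., 2015; Ho et al., 2020). Mbacke and Rivasplata (2024) bounded the Wasserstein error of such a model assuming only that the learned maps are Lipschitz.

A central step in their proof compares two independent runs of the backward process. Let $s_t$ be the standard deviation of the $t$-th noise vector, multiplied by the Lipschitz constants of all the maps applied after it. Their Lemmas 3.3–3.5 bound the distance between the runs by a multiple of $\sqrt D\sum_ts_t$. The argument is the triangle inequality, so it remains valid when the noise vectors within a run are arbitrarily dependent. With full independence, the smaller quantity $\sqrt{D\sum_ts_t^2}$ is also a bound.

The two quantities can differ by a factor $\sqrt T$. This raises the question of how much independence a Lipschitz backward process uses. We measure independence in the usual way, by requiring any $k$ of the $DT$ scalar noise variables to be independent, and we determine the worst-case change in the output distribution up to logarithmic factors.

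### 1.1 Related Works

Convergence results for diffusion models, such as those of De Bortoli (2022) and Chen et al. (2023), take the sampling noise to be independent. We know of no earlier guarantee for these models under $k$-wise independence.

Limited independence is well understood for linear statistics. Diakonikolas et al. (2010) showed that it fools halfspaces with error $\tilde O(k^{-1/2})$. Gopalan et al. (2010) treated functions of several halfspaces, and Kane and Meka (2013) gave generators for Lipschitz functions of low-degree polynomials. Random walks with $k$-wise independent steps were studied by Benjamini et al. (2006) and Narayanan (2018). These results do not cover a walk that passes through an arbitrary nonlinear map after every step.

The closest work is that of Forbes and Kelley (2018), which builds on Haramaty et al. (2018). They show that a $k$-wise independent string, *after further noise is added to it*, fools read-once branching programs when $k$ exceeds a multiple of the number of memory bits. A discretized backward process has about $D\log(DT)$ bits of memory. We use their decomposition in Lemma 3.3.

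Our treatment of $k\le D$ replaces a density by a low-degree square, an idea of Lee et al. (2015). A recent preprint (arXiv:2612.35578), following ideas of Kothari and Lin, obtains such approximations for noisy nonnegative functions on the cube. We need a Gaussian version that controls both marginals of a coupling. Its proof uses the conformal mapping method of Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020).

### 1.2 Our contributions

We prove upper and lower bounds that match up to logarithmic factors in three regimes.

For $k\ge D$, the relative squared error is $D/k$. No noise has to be added to the sampler, because Lipschitz steps let us introduce it in the analysis alone.

For $D/T^2\le k\le D$, the state can store the entire seed of the noise, so memory is no longer an obstacle to distinguishing it from independent noise. The relative squared error is nevertheless only $\sqrt{D/k}$. This is the main technical result, and it rests on a potential function for two independent runs.

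For $k\le D/T^2$, the bound $\sqrt D\sum_ts_t$ of Mbacke and Rivasplata is attained.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_p$ for $L^p$ norms. For a random vector, $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. The Wasserstein distances are denoted $W_1\le W_2$. The letters $c,C$ stand for positive universal constants that may change between occurrences. We set
$$N=DT,\qquad \Lambda=\log(eN).$$

### 2.1 Denoising Diffusion Models

**The backward process.** Let $\epsilon=(\epsilon_1,\dots,\epsilon_T)\in(\mathbb R^D)^T$ list the noise vectors in the order in which they are used. The process is
$$x_T=\epsilon_1,\qquad x_{t-1}=g_\theta^t(x_t)+\sigma_t\epsilon_{T-t+2}\quad(2\le t\le T),\qquad x_0=g_\theta^1(x_1).$$

**Assumption 1.** Each $g_\theta^t$ is $K_\theta^t$-Lipschitz on $\mathbb R^D$, with $K_\theta^t>0$.

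**The noise.** A random array is *$k$-wise Gaussian* if every set of at most $k$ of its scalar entries consists of independent $\mathcal N(0,1)$ variables. It is *standard* if all its entries are independent $\mathcal N(0,1)$ variables. The law of $x_0$ is denoted $\pi_\theta^\epsilon$ in general, and $\pi_\theta$ for standard noise.

### 2.2 Additional Definitions

Put $\kappa_t=\prod_{i\le t}K_\theta^i$, $\kappa_0=1$ and $\sigma_{T+1}=1$, and define
$$s_t=\sigma_{T+2-t}\,\kappa_{T+1-t},\qquad V=\sum_{t=1}^Ts_t^2 .$$
Multiplying $x_t$ by $\kappa_t$ and reversing time gives the *normal form*
$$Z_0=0,\qquad X_t=Z_{t-1}+s_t\epsilon_t,\qquad Z_t=h_t(X_t),\qquad x_0=Z_T=:F(\epsilon).\tag{1}$$
Here $h_{T+1-t}(y)=\kappa_{t-1}g_\theta^t(y/\kappa_t)$ is 1-Lipschitz, and every sequence of 1-Lipschitz maps arises in this way. For the upper bounds we may subtract the noiseless trajectory and rescale, so that
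$$h_t(0)=0,\qquad V=1.\tag{2}$$

Let $H_\alpha$ be the orthonormal Hermite polynomials for the standard Gaussian measure $\gamma$. If $\epsilon$ is $k$-wise Gaussian, the variables $H_\alpha(\epsilon)$ with $|\alpha|\le k/2$ are orthonormal. For a function $Y$ of $\epsilon$, we write $\hat Y(\alpha)=\mathbb E[YH_\alpha(\epsilon)]$.

Let $\Pi_\ell$ be the projection of $L^2(\gamma)$ onto Hermite degree $\ell$, and let $U_z=\sum_\ell z^\ell\Pi_\ell$. For $0\le\rho\le1$ we have $U_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,G)$ with $G$ standard. We use two classical inequalities, valid in every dimension.

- **(H1)** (Nelson, 1973.) If $1<p\le q$ and $0\le\rho\le\sqrt{(p-1)/(q-1)}$, then $\|U_\rho f\|_q\le\|f\|_p$.
- **(H2)** (Epperson, 1989.) If $p\ge2$ and $z\in\mathbb C$ satisfies $(p-2)|1-z^2|\le p(1-|z|^2)$, then $\|U_zf\|_p\le\|f\|_p$.

Both extend to Hilbert-valued $f$, the first by positivity and the second by the Marcinkiewicz–Zygmund theorem. If $1_1,\dots,1_w$ are the indicators of a partition, (H1) and Hölder's inequality give
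$$\sum_{x=1}^w\|U_\rho1_x\|_2\le\sum_{x=1}^w(\mathbb E1_x)^{1/(1+\rho^2)}\le w^{\rho^2}.\tag{3}$$

### 2.3 Our Approach

For the rate $D/k$, we add independent noise of variance $\eta$ to $\epsilon$. Whatever $\epsilon$ is, this moves the output by at most $\sqrt{\eta DV}$ in $L^2$. We then show that $\eta\approx D\Lambda/k$ hides the dependence.

For the rate $\sqrt{D/k}$, note that the variance can grow too fast only if the state is correlated with the incoming noise. That correlation then becomes correlation with past noise, and it must either stay in the state or be erased by a later map. We show that a 1-Lipschitz map loses about $\sqrt{k/D}$ units of variance for each unit of squared correlation it erases. Balancing the gain against this loss gives the bound.

## 3 Main Result

### 3.1 Theorem Statement

**Theorem 3.1.** *There are universal constants $c,C>0$ such that the following hold.*

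*(a) Under Assumption 1, if $k\ge C\Lambda$ and $\epsilon$ is $k$-wise Gaussian, then*
$$W_2(\pi_\theta^\epsilon,\pi_\theta)^2\le C\,DV\min\Big\{T,\ \Lambda^3\sqrt{\frac Dk},\ \Lambda\frac Dk\Big\}.$$

*(b) Let $D\ge2$ and $1\le k\le cDT$, and fix $K_\theta^t,\sigma_t$ such that $s_1=\dots=s_T$. There are maps satisfying Assumption 1 and a $k$-wise Gaussian $\epsilon$ for which*
$$W_1(\pi_\theta^\epsilon,\pi_\theta)^2\ge c\,DV\min\Big\{T,\ \sqrt{\frac D{k\Lambda}},\ \frac Dk\Big\}.$$

**Remark 3.1.** We comment on the statement before proving it.

- The natural unit of length is $\sqrt{DV}$, since $DV$ is the largest possible variance of $\pi_\theta$. For small $\delta$, the least $k$ that guarantees error $\delta\sqrt{DV}$ lies between $cD\min\{T,\delta^{-2}\}$ and $CD\Lambda\delta^{-2}$.
- The sequential structure is essential. When $V=1$, the map $F$ is 1-Lipschitz on $\mathbb R^N$, and at $k=cN$ its error is $O(\sqrt{D\Lambda/T})$. A general 1-Lipschitz function can have error of order $\sqrt{DT}$ at the same $k$ (take $m=1$ and $d=N$ in Appendix A.3).
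- Part (b) also holds with a bounded instance space: follow $g_\theta^1$ by the projection onto a large enough ball.

### 3.2 Proof of the main theorem

We begin with two elementary estimates.

**Lemma 3.2.** *For deterministic arrays $u,v$, a standard array $G$ and $\eta\ge0$,*
$$\|F(u)-F(v)\|\le\sum_ts_t\|u_t-v_t\|,\qquad \mathbb E\|F(u+\sqrt\eta\,G)-F(u)\|^2\le\eta DV.$$

*Proof.* The maps $h_t$ do not increase the distance between two runs. The first bound then follows from the triangle inequality. For the second, $G_t$ is centered and independent of both current states, so step $t$ adds at most $\eta Ds_t^2$ to their mean squared distance. ∎

Since $\sum_ts_t\le\sqrt{TV}$, the first bound gives
$$W_2(\pi_\theta^\epsilon,\pi_\theta)^2\le2DVT.\tag{4}$$

The next lemma adapts Proposition 6.1 and Lemma 6.3 of Forbes and Kelley (2018).

**Lemma 3.3.** *If $k\ge C\Lambda$, then $W_2(\pi_\theta^\epsilon,\pi_\theta)^2\le CDV\cdot\Lambda D/k$.*

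*Proof.* Assume (2), and assume $k<N$, since otherwise $\epsilon$ is standard. Let $m=\lfloor k/2\rfloor\ge200\Lambda$ and $\eta=200D\Lambda/m\ge1/N$. By (4) we may suppose $\eta\le T$. Let $\epsilon^*$ and $G$ be standard, with $G$ independent of $\epsilon$ and $\epsilon^*$. By Lemma 3.2, it suffices to show that the laws of $F(\epsilon+\sqrt\eta G)$ and $F(\epsilon^*+\sqrt\eta G)$ are within $C/N$ in $W_2$.

*Discretization.* The grid $(N^{-2}\mathbb Z\cap[-N^4,N^4])^D$ has $w\le e^{6D\Lambda}$ points. Define $\tilde F$ by running (1) one scalar input at a time, rounding to a nearest grid point after each addition and each map.

Put $\Sigma(u)=\sum_ts_t\|u_t\|$. If $\Sigma(u)\le N^4$, the exact run stays in the cube. Projection onto the cube is 1-Lipschitz, so in this case $\|F(u)-\tilde F(u)\|\le(N+T\sqrt D)N^{-2}\le2/N$. Otherwise the error is at most $2\sqrt D\,\Sigma(u)$. For both input distributions $\|\Sigma\|_4^2\le4N^2$, and hence
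$$\|F-\tilde F\|_2\le2/N+2\sqrt D\,\|\Sigma\|_4^2N^{-4}\le10/N.$$

*Decomposition.* Number the scalar inputs $1,\dots,N$. Let $M_i(u_i)$ be the stochastic $w\times w$ matrix describing the $i$-th transition on input $u_i+\sqrt\eta G_i$, including the map $h_t$ if one is applied next. Write $M_i=\bar M_i+M_i'$, where $\bar M_i$ is the Gaussian mean of $M_i$.

After $i$ inputs, the law of the state is the row vector $p_i(u)=p_0M_1\cdots M_i$. Expand this product, and let $p_i^{(j)}$ be the sum of the terms with exactly $j$ primed factors. Sorting terms by the position of their $m$-th primed factor gives
$$p_N=\sum_{j<m}p_N^{(j)}+\sum_{i=1}^NR_i\,M_{i+1}\cdots M_N,\qquad R_i=p_{i-1}^{(m-1)}M_i'.$$
At $u=\epsilon$, the first sum has expectation $p_N^{(0)}=\mathbb Ep_N(\epsilon^*)$. Stochastic matrices contract the $\ell^1$ norm of row vectors. So the two output laws have $\ell^1$ distance at most $\sum_i\sum_x\|R_i(x)\|_2$, where $x$ ranges over the grid. Each $R_i(x)^2$ is a sum of functions of at most $2m\le k$ entries, so these norms can be computed under $\gamma$.

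*Estimation.* Let $\rho^2=1/(1+\eta)$ and $\rho_1^2=2/(2+\eta)$. Then $p_i(x)=U_\rho1_x$, where $1_x(v)$ indicates that input $v/\rho$ leads to state $x$ after $i$ transitions. The function $R_i(x)$ is a part of the Hermite expansion of $p_i(x)$ containing only degrees at least $m$. By (3),
$$\sum_x\|R_i(x)\|_2\le\Big(\frac\rho{\rho_1}\Big)^mw^{\rho_1^2}\le\exp\Big(\frac{8\log w-m\eta}{4(1+\eta)}\Big)\le e^{-12\Lambda}.$$
The last step uses $8\log w\le m\eta/2$ and $m\eta/(1+\eta)\ge100\Lambda$. The $\ell^1$ distance is therefore at most $N^{-11}$. The grid has squared diameter at most $4N^9$, so the two laws of $\tilde F$ are within $2/N$ in $W_2$. ∎

We turn to $k\le D$. Under $\gamma$, the sum $\sum_\alpha\rho^{|\alpha|}\langle\hat A(\alpha),\hat B(\alpha)\rangle$ is the expectation of $\langle A,B\rangle$ over a pair of correlated Gaussians. It is therefore nonnegative when all values of $A$ and $B$ have nonnegative inner products. A $k$-wise Gaussian array need not admit such a coupling, but the inequality survives for functions with low-dimensional values.

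**Lemma 3.4.** *Let $L\ge2$ be an integer, let $2L\le k\le\min\{r,e^L\}$, and put $\rho=cL^{-3}\sqrt{k/r}$. There is an integer $1\le n\le k/2$, depending only on $k$ and $L$, with the following property. Let $\epsilon$ be a $k$-wise Gaussian array of any size. Let $A,B$ be square-integrable $\mathbb R^r$-valued functions of $\epsilon$ with $\langle A(u),B(v)\rangle\ge0$ for all $u,v$. Then*
$$\sum_{|\alpha|\le n}\rho^{|\alpha|}\langle\hat A(\alpha),\hat B(\alpha)\rangle\ge-e^{-L}\|A\|_2\|B\|_2.$$

The proof is in Appendix A.1. The lemma applies to our process because the Lipschitz condition is an inner-product inequality in dimension $2D+2$.

**Lemma 3.5.** *If $C\Lambda\le k\le D$, then $W_2(\pi_\theta^\epsilon,\pi_\theta)^2\le CDV\cdot\Lambda^3\sqrt{D/k}$.*

*Proof.* Assume (2). Take $\rho$ and $n$ from Lemma 3.4 with $r=2D+2$ and $L=\lceil5\Lambda\rceil$. Define
$$\Phi_t(Y)=\sum_\alpha\rho^{|\alpha|}\|\hat Y(\alpha)\|^2,$$
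where $\alpha$ ranges over the multi-indices with $1\le|\alpha|\le n$ that involve only $\epsilon_1,\dots,\epsilon_t$. Bessel's inequality gives $\Phi_t(Y)\le\operatorname{Var}Y$.

*Adding noise.* The coefficients of $X_t$ and $Z_{t-1}$ agree on multi-indices that involve only $\epsilon_1,\dots,\epsilon_{t-1}$. Keeping these terms and the terms of degree one in $\epsilon_t$, we get
$$\Phi_t(X_t)\ge\Phi_{t-1}(Z_{t-1})+\rho\,\|\mathbb E[X_t\epsilon_t^\top]\|^2.\tag{5}$$

*Applying a map.* Let $a=\|X_t\|^2-\|Z_t\|^2$ and
$$A=(a,1,X_t,Z_t),\qquad B=(1,a,-2X_t,2Z_t).$$
For any two noise arrays $u,v$,
$$\langle A(u),B(v)\rangle=\|X_t(u)-X_t(v)\|^2-\|Z_t(u)-Z_t(v)\|^2\ge0.$$
Since $\|Z_t\|\le\|X_t\|\le\sum_js_j\|\epsilon_j\|$, we have $\|A\|_2^2\le\|B\|_2^2\le12N^2\le e^L/T$.

Apply Lemma 3.4 to $(\epsilon_1,\dots,\epsilon_t)$. The term $\alpha=0$ equals $2\Delta_t$, where $\Delta_t=\operatorname{Var}X_t-\operatorname{Var}Z_t$. The other terms sum to $2\Phi_t(Z_t)-2\Phi_t(X_t)$. Hence
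$$\Phi_t(X_t)\le\Phi_t(Z_t)+\Delta_t+1/T.\tag{6}$$

*Summation.* Let $\Gamma=\sum_t\|\mathbb E[X_t\epsilon_t^\top]\|^2$ and
$$\mathcal E=\sum_t\big(\mathbb E\|X_t\|^2-\mathbb E\|Z_{t-1}\|^2\big)\ge\mathbb E\|Z_T\|^2.$$
Because $\mathbb EX_t=\mathbb EZ_{t-1}$, we also have $\mathcal E=\operatorname{Var}Z_T+\sum_t\Delta_t$. Summing (5) and (6) over $t$ therefore gives
$$\rho\Gamma\le\mathcal E+1\le\mathcal E+D.$$
On the other hand, $Z_{t-1}=X_t-s_t\epsilon_t$, so by Cauchy–Schwarz
$$\mathcal E+D=2\sum_ts_t\,\mathbb E\langle X_t,\epsilon_t\rangle\le2\sqrt{D\Gamma}.$$
Together these yield $\mathcal E+D\le4D/\rho$. Thus $\pi_\theta^\epsilon$ has second moment at most $4D/\rho$. By Lemma 3.2, $\pi_\theta$ has second moment at most $D$, and the claim follows. ∎

Part (a) follows from (4) and Lemmas 3.3 and 3.5. For $k>D$, the third term of the minimum is already smaller than the second.

Part (b) uses two constructions, given in Appendices A.2 and A.3. In both we take $s_t=1$, so that $V=T$.

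**Lemma 3.6.** *Suppose that $\beta=\min\{T,\sqrt{D/(k\Lambda)}\}\ge C$. There are 1-Lipschitz maps $h_t$ and a $k$-wise Gaussian $\epsilon$ such that two independent runs end at expected distance at least $c\sqrt{\beta DT}$, and $W_1(\pi_\theta^\epsilon,\pi_\theta)^2\ge c\beta DT$.*

**Lemma 3.7.** *Suppose that $D\ge2$ and $1\le k\le cDT$. There are 1-Lipschitz maps $h_t$ and a $k$-wise Gaussian $\epsilon$ such that $W_1(\pi_\theta^\epsilon,\pi_\theta)^2\ge cDT\min\{1,D/k\}$.*

If $\beta\ge C$, part (b) follows from Lemma 3.6. Otherwise $\min\{\beta,D/k\}\le C\min\{1,D/k\}$, and it follows from Lemma 3.7. This proves Theorem 3.1. ∎

### 3.3 Special case using the forward process of Ho et al. (2020)

Take a schedule $\alpha_t\in(0,1)$ and let $\bar\alpha_t=\prod_{i\le t}\alpha_i$. Both variance choices of Ho et al. satisfy $\sigma_t^2\le1-\alpha_t$. Suppose that $K_\theta^t\le\sqrt{\alpha_t}$. This is an assumption on the trained model, and it is weaker than the estimate $\sqrt{\alpha_t}(1-\bar\alpha_{t-1})/(1-\bar\alpha_t)$ suggested by Mbacke and Rivasplata (2024, Remark 3.2). Then
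$$V\le\bar\alpha_T+\sum_{t=2}^T(\bar\alpha_{t-1}-\bar\alpha_t)\le1.$$
For every data distribution $\mu$ and every $k$-wise Gaussian $\epsilon$ with $k\ge C\Lambda$, we obtain
$$W_1(\mu,\pi_\theta^\epsilon)\le W_1(\mu,\pi_\theta)+CD\sqrt{\frac{\log(eDT)}k}.$$
Any guarantee on $W_1(\mu,\pi_\theta)$ therefore transfers to $k$-wise independent sampling at the cost of one explicit term.

## 4 Conclusion

Up to logarithms, the independence that a Lipschitz diffusion sampler needs is set by the dimension of its state and the desired accuracy. The worst-case error changes its exponent at $k=D$. At very low independence it reaches the bound given by the triangle inequality.

We have not determined the logarithmic factors, and we do not know whether $\log T$ can be removed for $k\ge D$. The upper bounds other than (4) require $k\ge C\Lambda$. The lower bounds are proved for equal weights $s_t$, which is enough for the worst case over models.

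## A Omitted Proofs

### A.1 Proof of Lemma 3.4

We first show that a nonnegative polynomial can imitate a correlated Gaussian pair on given low-dimensional features. Let $\xi,\xi'$ be independent standard arrays of the same size.

**Lemma A.1.** *There is a universal $C_0$ with the following property. Let $L\ge2$ be an integer, let $0<\rho\le1/(8L)$, and suppose that*
$$C_0L^4(1+L^2\rho^2r)\le n\le e^L.$$
*If $P,P'\in L^2(\gamma;\mathbb R^r)$ have norm at most one, there is a polynomial $Q\ge0$ of degree at most $n$ such that*
$$\big|\mathbb E[Q(\xi,\xi')\langle P(\xi),P'(\xi')\rangle]-\mathbb E\langle P(\xi),U_\rho P'(\xi)\rangle\big|\le e^{-L}.$$

*Proof.* Put $\delta=e^{-2L}$. Since $e^L\ge C_0$, it suffices to obtain error $C\delta$. Let $\tau=(2L-1)^{-1/2}$ and $\rho_0=4\rho/\tau^2\le1$. Set $P_1=U_\tau P$ and $P_2=U_{1/2}P_1$, and define $P_1',P_2'$ in the same way. By (H1), all four functions have $L^{2L}$ norm at most one. The quantity to be approximated is
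$$I=\mathbb E\langle P_2(\xi),U_{\rho_0}P_2'(\xi)\rangle.$$
The *marginals* of a function of $(\xi,\xi')$ are its expectations over one of the two variables.

**Step 1: a bounded density.** Take a $\delta$-net of the ball of radius $1/\delta$ in $\mathbb R^r$. Round $P_2$ and $P_2'$ to this net, sending values outside the ball to zero. The rounded functions take at most $w\le e^{CLr}$ values and are bounded by $1/\delta$. By the fourth-moment bound, they are within $2\delta$ of $P_2,P_2'$ in $L^2$.

Let $\nu(x,y)$ be the joint law of the rounded values at a $\rho_0$-correlated Gaussian pair, with marginals $\nu_1,\nu_2$. Let $f_0(\xi,\xi')$ be the ratio $\nu(x,y)/(\nu_1(x)\nu_2(y))$, evaluated at the rounded values of $P_2(\xi)$ and $P_2'(\xi')$. Both marginals of $f_0$ equal one.

For fixed $x$, the function $f_0$ is a conditional expectation of $U_{\rho_0}1_x/\nu_1(x)$. Cauchy–Schwarz in $\xi'$ and (3) give
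$$\mathbb Ef_0^{3/2}\le\sum_x\|U_{\rho_0}1_x\|_2\le w^{\rho_0^2}.$$
With $R=\delta^{-6}w^{2\rho_0^2}$, it follows that $\mathbb E(f_0-R)_+\le\delta^3$.

Put $f_1=\min\{f_0,R\}+\delta$, whose marginals are at most 2. Four operations lead from $I$ to $\mathbb E[f_1\langle P_2(\xi),P_2'(\xi')\rangle]$: rounding, truncating at $R$, adding $\delta$, and undoing the rounding. The truncation costs at most $\delta^3\delta^{-2}$, and each of the others costs at most $C\delta$ by Cauchy–Schwarz. Hence $f=U_{1/2}f_1$ satisfies
$$\big|\mathbb E[f\,\langle P_1(\xi),P_1'(\xi')\rangle]-I\big|\le C\delta.\tag{7}$$
Its marginals are at most 2, and
$$\delta\le f\le2R,\qquad \lambda:=\log(2R/\delta)\le CL(1+L^2\rho^2r).$$

**Step 2: the square root is smooth.** Fix a point $y$, and let $b(G)=f_1(y/2+\sqrt3\,G/2)$, so that $\mathbb Eb=f(y)$. Differentiating the Gaussian kernel gives $\|\nabla^if(y)\|^2=3^{-i}\,i!\,\|\Pi_ib\|_2^2$. By (H1),
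$$\|\Pi_ib\|_2\le\lambda^{i/2}\|b\|_{1+1/\lambda}\le\lambda^{i/2}f(y)\Big(\frac{2R}{f(y)}\Big)^{1/(\lambda+1)}\le e\lambda^{i/2}f(y).$$

Give a formal power series with symmetric coefficient tensors $a_i$ the norm $\sum_i(8\sqrt\lambda)^{-i}\|a_i\|$. This norm is submultiplicative, because symmetrization is an orthogonal projection. The Taylor series $u$ of $f(y+\cdot)/f(y)-1$ has norm at most $e/7<1$. Since $\sum_{i\ge1}|\binom{1/2}i|=1$, the series $\sqrt{1+u}-1$ has norm at most one. Therefore $\psi=\sqrt f$ satisfies
$$\|\nabla^j\psi\|\le j!\,(8\sqrt\lambda)^j\,\psi\qquad(j\ge1).$$
Write $(\ell)_j=\ell(\ell-1)\cdots(\ell-j+1)$. Then
$$\sum_\ell(\ell)_j\|\Pi_\ell\psi\|_2^2=\mathbb E\|\nabla^j\psi\|^2\le2(64j^2\lambda)^j.$$

Now fix $j=2L$ and $s=e^{-6}/(128j^2\lambda)$, and let $\psi_1=(\mathrm{Id}-U_{1-s})^j\psi$. We have $(1-(1-s)^\ell)^{2j}\le(s\ell)^j$ and $\ell^j\le(2j)^j+2^j(\ell)_j$. Hence
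$$\|\psi_1\|_2^2\le4(128sj^2\lambda)^j=4e^{-6j}.\tag{8}$$

**Step 3: polynomial approximation with control of the marginals.** Let $\|\phi\|_{(p)}$ be the larger of the mixed norms of $\phi$ in $L^p_\xi(L^2_{\xi'})$ and $L^p_{\xi'}(L^2_\xi)$. Take $p=2L/(L-1)\le4$.

The bound on the marginals of $f$ says that $\|\psi\|_{(\infty)}\le\sqrt2$. The operator $U_{1-s}$ contracts this norm, so $\|\psi_1\|_{(\infty)}\le2^{j+1}$. With (8), we get
$$\|\psi_1\|_{(p)}\le\big(\|\psi_1\|_2\|\psi_1\|_{(\infty)}\big)^{1/2}\le2\delta.$$
By the binomial formula, $\psi-\psi_1=U_{1-s}\phi$ for a real function $\phi$ with $\|\phi\|_{(p)}\le2^{j+1}$.

Let $\mathsf m(\omega)=(1-\omega)/(1+\omega)$ and $z(\omega)=\mathsf m(\mathsf m(\omega)^{1-1/L})$. The function $z$ maps the unit disc holomorphically into itself, vanishes at zero, and satisfies
$$\frac{1-|z|^2}{|1-z^2|}=\cos\arg\mathsf m(z)\ge\sin\frac\pi{2L}\ge\frac1L=\frac{p-2}p.$$
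Thus $U_{z(\omega)}$ contracts $\|\cdot\|_{(p)}$: use $|z|\le1$ in the inner variable and (H2) in the outer one.

Expand $U_{z(\omega)}\phi=\sum_\ell\omega^\ell\phi_\ell$ in $L^2$. Since $z(0)=0$ and $z$ has real Taylor coefficients, $\phi_\ell$ is a real polynomial of degree at most $\ell$. The balls of $\|\cdot\|_{(p)}$ are closed and convex in $L^2$, so Cauchy's formula gives $\|\phi_\ell\|_{(p)}\le2^{j+1}$.

Choose $\omega\in(0,1)$ with $z(\omega)=1-s$. For large $C_0$ we have $2/s\le n\le e^L$, and therefore
$$1-\omega\ge\mathsf m(\omega)\ge(s/2)^{L/(L-1)}\ge s/15.$$
The polynomial $q=\sum_{\ell\le n/2}\omega^\ell\phi_\ell$ then satisfies
$$\|\psi-q\|_{(p)}\le2\delta+15s^{-1}2^{j+1}e^{-ns/30}\le3\delta,$$
where the last inequality uses $ns\ge cC_0L$.

**Step 4: squaring.** Put $Q=U_\tau(q^2)$. This is a nonnegative polynomial of degree at most $n$, and $\mathbb E[Q\langle P,P'\rangle]=\mathbb E[q^2\langle P_1,P_1'\rangle]$. Since $1/p+1/(2L)=1/2$, the Cauchy–Schwarz and Hölder inequalities give
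$$\big|\mathbb E[(q^2-\psi^2)\langle P_1(\xi),P_1'(\xi')\rangle]\big|\le\|q-\psi\|_{(p)}\|P_1\|_{2L}\,\|q+\psi\|_{(p)}\|P_1'\|_{2L}\le C\delta.$$
Together with (7), this proves the lemma. ∎

*Proof of Lemma 3.4.* Normalize so that $\|A\|_2=\|B\|_2=1$. Let $\epsilon'$ be an independent copy of $\epsilon$, and put $d=\langle A(\epsilon),B(\epsilon')\rangle\ge0$.

Suppose first that $k\ge6C_0L^4$. Take $n=\lfloor k/2\rfloor$ and
$$P=\sum_{|\alpha|\le n}\hat A(\alpha)H_\alpha,\qquad P'=\sum_{|\alpha|\le n}\hat B(\alpha)H_\alpha.$$
These have norm at most one by Bessel's inequality. Since $L^6\rho^2r=c^2k$ and $k\le r$, Lemma A.1 applies when $c$ is small. Expanding $Q$ in the products $H_\alpha H_{\alpha'}$ shows that
$$\mathbb E[Q(\xi,\xi')\langle P(\xi),P'(\xi')\rangle]=\mathbb E[Q(\epsilon,\epsilon')\,d]\ge0.$$
This gives the claim.

Suppose now that $k<6C_0L^4$, and take $n=1$. Let $\Pi$ be the projection onto the row space of $\mathbb E[A\epsilon^\top]$, which has dimension at most $r$. With $Y=\rho\langle\Pi\epsilon,\epsilon'\rangle$, the sum in the lemma equals $\mathbb E[d(1+Y)]$. Since $2L\le k$, the moment of order $2L$ of $Y$ is the same as for standard arrays. So for small $c$,
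$$\|Y\|_{2L}\le2L\rho\sqrt r\le1/e.$$
As $1+Y\ge-|Y|^L$, we conclude that $\mathbb E[d(1+Y)]\ge-\|d\|_2\|Y\|_{2L}^L\ge-e^{-L}$. ∎

### A.2 Proof of Lemma 3.6

The noise will be close to one of a short list of arrays. The state identifies that array, and the maps turn the state toward the next block of noise. The assumption $\beta\ge C$ makes $N$ large.

**The noise.** We reweight a random sample to make it exactly $k$-wise independent, in the spirit of Austrin and Håstad (2011). Let $q\in[N^6,2N^6]$ be a power of two. Split $\mathbb R$ into $q$ intervals of equal Gaussian measure, labelled by $\mathbb F_2^{\log_2q}$. For $u\in\mathbb R^N$, let $\chi(u)\in\{\pm1\}^J$ list the nontrivial characters of its labels that involve at most $k$ entries. Then $J\le(Nq)^k$.

Draw $R=1000J^2$ independent standard arrays $u^1,\dots,u^R$, so that $\log R\le Ck\Lambda$. Let $\bar\chi$ and $\hat\Sigma$ be the empirical means of $\chi$ and $\chi\chi^\top$. We have $\mathbb E\|\bar\chi\|^2=J/R$ and $\mathbb E\|\hat\Sigma-\mathrm{Id}\|^2\le J^2/R$. So with probability at least $0.98$,
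$$\|\bar\chi\|\le1/(4\sqrt J),\qquad\|\hat\Sigma-\mathrm{Id}\|\le1/2.\tag{9}$$
On this event the weights $w_j=1-\langle\hat\Sigma^{-1}\bar\chi,\chi(u^j)\rangle$ lie in $[1/2,3/2]$ and satisfy $\sum_jw_j\chi(u^j)=0$.

Choose an index $I$ with probabilities proportional to $w_j$. Each probability is at most $3/R$. Obtain $\epsilon$ by resampling every entry of $u^I$ independently from the Gaussian law conditioned on its interval. The labels are $k$-wise uniform, so $\epsilon$ is $k$-wise Gaussian.

Resampling a standard normal variable changes it by at most $Cq^{-1/2}$ in mean square. Indeed, the bounded intervals have total length $O(\sqrt{\log q})$ and contribute $O(q^{-1}\log q)$, while the two unbounded intervals contribute $O(q^{-1/2})$ by Cauchy–Schwarz. By Markov's inequality, with probability at least $0.9$ the mean squared resampling error, averaged over $u^1,\dots,u^R$, is at most $CN^{-2}$. If (9) also holds, Lemma 3.2 gives
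$$\mathbb E\|F(\epsilon)-F(u^I)\|\le C\sqrt T/N\le1\tag{10}$$
for every choice of the maps $h_t$.

**The maps.** Let $\vartheta=C\sqrt{k\Lambda/D}$ and $b=\min\{T,\lfloor1/(4\vartheta)\rfloor\}$, so that $b\ge c\beta$. Let $\ell=\lfloor T/b\rfloor$. Use the zero map in the first $T-b\ell$ steps, and divide the remaining steps into $b$ blocks of length $\ell$.

Let $v_i^j\in\mathbb R^D$ be the sum of $u^j$ over block $i$. By Gaussian concentration and a union bound, with probability at least $0.9$,
$$1-\vartheta\le\frac{\|v_i^j-v_i^{j'}\|}{\sqrt{2D\ell}}\le1+\vartheta\qquad\text{for all }i\text{ and all }j\ne j'.\tag{11}$$
Fix arrays satisfying (9)–(11).

Put $a_1=1$ and $a_{i+1}=(1-2\vartheta)a_i+1$. Since $b\vartheta\le1/4$, we have $a_b\ge b/2$. At the end of block $i<b$, use a map that sends
$$a_iv_i^j\longmapsto(1-2\vartheta)a_iv_{i+1}^j\qquad(1\le j\le R).$$
By (11) this assignment is 1-Lipschitz, and Kirszbraun's theorem extends it to $\mathbb R^D$. At all other steps in the blocks use the identity. Induction on $i$ gives $F(u^j)=a_bv_b^j$.

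By (10) and (11), two independent runs end at expected distance at least
$$(1-3/R)\,\frac b2\,(1-\vartheta)\sqrt{2D\ell}-2\ge\tfrac13\sqrt{bDT}-2.$$
For standard noise, Lemma 3.2 bounds the same quantity by $2\sqrt{DT}$. The difference between the two is at most $2W_1(\pi_\theta^\epsilon,\pi_\theta)$. Since $b$ is large, the lemma follows. ∎

### A.3 Proof of Lemma 3.7

We use $d=D-1$ coordinates to detect an arithmetic constraint on sums of noise, and the remaining coordinate to accumulate the evidence. Modular constraints on $k$-wise independent walks appear in Benjamini et al. (2006).

By the Gilbert–Varshamov bound, there is a universal $c_0>0$ and a linear code $\mathcal C\subseteq\mathbb F_2^d$ with $|\mathcal C|\le2^{d/2}$ and dual distance at least $c_0d$. Any set of fewer than $c_0d$ coordinates of a uniform codeword is therefore independent and uniform. Put
$$m=\lfloor2k/(c_0d)\rfloor+1.$$
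For small $c$ we have $m\le T$.

**One block of noise.** Let $\varphi$ be the standard normal density and $\bar\varphi(x)=\sum_{n\in\mathbb Z}\varphi(x+n)$. Poisson summation gives $|\bar\varphi-1|\le10^{-6}$. The density $\varphi_0=\varphi/\bar\varphi$ is exactly uniform modulo one, and $\varphi=(1-10^{-6})\varphi_0+10^{-6}\varphi_1$ for some density $\varphi_1$.

In an $m\times d$ array, independently declare each entry *free* with probability $1-10^{-6}$. Draw the other entries independently from $\varphi_1$. Call a column *active* if at least $m/2$ of its entries are free. By Markov's inequality, a column is inactive with probability at most $2\cdot10^{-6}$.

Independently draw a uniform codeword $\zeta$ and independent uniform variables $\upsilon_i\in[0,1)$. In an active column $i$, draw the fractional parts of the free entries uniformly, subject to the column sum being $(\zeta_i+\upsilon_i)/2$ modulo one. In an inactive column, draw them uniformly without a constraint. Finally, draw the integer part of each free entry from its conditional law under $\varphi_0$.

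This array is $k$-wise Gaussian. To see this, condition on which entries are free and on the values of the others. A set of $k$ entries can contain all the free entries of at most $2k/m<c_0d$ active columns. The prescribed sums of those columns are independent and uniform. In every other column, the selected free entries have independent uniform fractional parts whatever the prescribed sums are. So the selected free entries are independent with density $\varphi_0$, as required.

**A Lipschitz test.** Define the bits of $y\in\mathbb R^d$ to be $\lfloor2y_i\rfloor\bmod2$. Let $\mathcal A$ be the set of $y$ whose bits are within Hamming distance $d/100$ of $\mathcal C$, and put
$$\phi(y)=\min\{\operatorname{dist}(y,\mathcal A),\,10^{-5}\sqrt d\}.$$

Let $y$ be the vector of column sums. For the array above, its bits agree with $\zeta$ in all active columns. Hence $\phi(y)=0$ with probability at least $1-2\cdot10^{-4}$.

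For a standard array, the bits are independent and, by symmetry, uniform. A Hamming ball of radius $3d/100$ has at most $2^{0.2d}$ points, so the bits are within that distance of $\mathcal C$ with probability at most $2^{-0.3d}<0.82$. By Markov's inequality, the probability that more than $d/100$ coordinates of $y$ lie within $10^{-4}$ of $\frac12\mathbb Z$ is at most $0.05$.

Outside these two events, reaching $\mathcal A$ requires moving at least $d/100$ coordinates by at least $10^{-4}$ each. So $\phi(y)=10^{-5}\sqrt d$ with probability at least $0.13$. The two expectations of $\phi(y)$ therefore differ by at least $10^{-6}\sqrt d$.

**The maps.** Let $b=\lfloor T/m\rfloor$, and write the state as $(a,y)\in\mathbb R\times\mathbb R^d$. Use the zero map in the first $T-bm$ steps, followed by $b$ blocks of length $m$. In these blocks, drive $y$ by independent copies of the array above. Let all other noise entries be independent standard normals. The resulting noise is $k$-wise Gaussian.

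At the end of block $i$, apply
$$(a,y)\longmapsto\Big(\sqrt{1-1/i}\;a+\phi(y)/\sqrt i,\ 0\Big),$$
which is 1-Lipschitz by Cauchy–Schwarz. At all other steps in the blocks use the identity.

The first coordinate of the output has mean $\sqrt b\,\mathbb E\phi(y)$, where $y$ is one block sum. Hence
$$W_1(\pi_\theta^\epsilon,\pi_\theta)\ge10^{-6}\sqrt{bd}.$$
Since $b\ge T/(2m)$, $d\ge D/2$ and $m\le C\max\{1,k/D\}$, the lemma follows. ∎
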